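\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Rt{\mathcal{R}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\Id{\mathrm{Id}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}

\title{Convex Penalties and Bounded Loads Cannot Match CUR\\ on Partially Observed Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CUR$+$ algorithm of Xu, Jin and Zhou recovers a $\mu$-incoherent $n\times n$ matrix of rank $r$ from $O(\mu nr\ln r)$ non-adaptively chosen entries, whereas uniform sampling needs order $\mu nr\ln n$. It reads entire rows and columns, and its decoder treats them specially. We determine how far either feature can be relaxed. First, we show that \emph{every} permutation-invariant convex penalty, under \emph{every} non-adaptive sampling design, needs $(1-o(1))\,\nu n\ln(n/\mu)$ entries, where $\nu=1/\ln\frac{\mu r}{\mu r-1}\approx\mu r$. The gap between such convex programs and CUR$+$ is therefore unbounded. For fixed $r$ and $\mu$, the trace norm attains this bound, constant included, under a suitable design. Second, if each row and column may contain at most $\Delta$ observations, we show that the optimal sample complexity over all designs and decoders is $(1+o(1))\,\nu n\min\{\ln(n/\mu),\,2\ln(rn/\Delta)\}$. This also gives the best possible constant in the guarantee of CUR$+$.
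\end{abstract}

\section{Introduction}

Many data matrices are measured according to a plan. A biologist decides which genes to assay in which individuals, and a crowdsourcing platform decides which worker labels which item. If the matrix has low rank, a small part of it determines the rest, and the plan should contain as few measurements as possible.

For an $n\times n$ matrix of rank $r\ge2$ and incoherence $\mu$, uniform sampling requires order $\mu nr\ln n$ entries~\cite{CT10}, and trace norm minimization succeeds at this rate~\cite{Har26a,Yan26}. Xu, Jin and Zhou~\cite{XJZ14} showed that a better plan removes the factor $\ln n$. Their algorithm, CUR$+$, reads $O(\mu r\ln r)$ random rows and columns together with a few scattered entries, and then solves a small regression problem. Hariri~\cite{Har26b} recently proved that the resulting order $\mu nr\ln r$ is optimal among non-adaptive designs.

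This gain has two costs. Some rows and columns must be measured completely, which in crowdsourcing means that some workers label every item. Moreover, the general-purpose convex program is replaced by a decoder built around these rows and columns. One may hope to keep the gain while spreading the measurements more evenly. One may also hope that a well-designed pattern would let the trace norm, or some better penalty, do as well as CUR$+$. Information-theoretic lower bounds cannot settle the second question, because the patterns at issue do determine the matrix.

In this work we show that neither is possible, and we find the sharp thresholds. Our main result is that no convex penalty that is invariant under row and column permutations can remove the factor $\ln n$, however the pattern is designed. The result needs no computational assumption. Its proof constructs a polytope of incoherent matrices in which any sufficiently strong violation of Hall's matching condition creates a second completion, and then shows that every small pattern has such violations. Our second result is the exact trade-off between the total number of observations and the largest number in one row or column. At fixed rank and incoherence it has a phase transition: allowing up to $\sqrt n$ observations per row and column is asymptotically no better than allowing $O(\ln n)$.

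Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:main} states the results and the main construction, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{CUR matrix decomposition}
Recovery from uniformly sampled rows and columns under incoherence is studied in~\cite{CD13,XJZ14,HH20}. Theorem~1 of~\cite{XJZ14} uses $7\mu r(t+\ln r)$ rows, as many columns, and $7\mu^2r^2(t+2\ln r)$ further entries, and fails with probability at most $5e^{-t}$. Cross-concentrated sampling~\cite{CHLN23} observes the selected rows and columns only in part. The work closest to ours is~\cite[Corollary~3]{Har26b}. It determines the minimax cost up to absolute constants: $\mu nr\ln r$ for arbitrary random patterns, and $\mu nr\ln n$ when entries are included independently. That result restricts neither the decoder nor the number of observations in a row.

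\paragraph{Matrix completion}
Trace norm recovery by dual certificates goes back to~\cite{CR09}. The lower bound of Cand\`es and Tao~\cite{CT10} for Bernoulli sampling finds an unobserved row in a block-diagonal matrix. Our hard instances are also block diagonal, and the lower bound in Theorem~\ref{thm:load} extends their idea to dependent patterns. The $O(nr^2)$ trace norm guarantee of~\cite{BJ14} assumes in addition that all sets of rows of a certain size in the singular frames are nearly isotropic, which block-diagonal matrices violate. Adaptive sampling~\cite{KS14} and sampling by leverage scores~\cite{CBSW15} are outside our model.

\paragraph{Limits of convex relaxation}
The unweighted trace norm is known to behave badly under non-uniform sampling~\cite{SS10}, and it can fail when only full rows and columns are observed~\cite{CCZ16}. Alternatives include weighted trace norms~\cite{SS10,CBSW15}, the max norm and local max norms~\cite{FSS12}, and atomic norms~\cite{CRPW12}. These negative results concern one penalty and particular patterns, while ours holds for all symmetric penalties and all designs. Gaps between convex and non-convex recovery are also known for simultaneously sparse and low-rank matrices under generic measurements~\cite{OJFEH15}.

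\section{Limits of Recovery for Partially Observed Matrices}\label{sec:main}

We fix the model, and then treat convex penalties and bounded loads in turn. Table~\ref{tbl} compares the results with earlier ones.

\begin{table}[t]
\caption{Sample complexity of exact non-adaptive recovery ($r\ge2$).}\label{tbl}
\centering\small
\begin{tabular}{llll}
\hline
Design & Decoder & Number of entries & Source\\
\hline
uniform & trace norm, or any & $\Theta(\mu nr\ln n)$ & \cite{CT10,Har26a,Yan26}\\
best & any & $\Theta(\mu nr\ln r)$ & \cite{XJZ14,Har26b}\\
any & symmetric convex & $\ge(1-o(1))\,\nu n\ln(n/\mu)$ & Theorem~\ref{thm:convex}\\
best & trace norm ($r,\mu$ fixed) & $(1+o(1))\,\nu n\ln(n/\mu)$ & Theorem~\ref{thm:trace}\\
best with load $\le\Delta$ & any & $(1+o(1))\,\nu n\min\{\ln\frac n\mu,2\ln\frac{rn}\Delta\}$ & Theorem~\ref{thm:load}\\
\hline
\end{tabular}
\end{table}

\subsection{Sampling Designs}

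Let $\M$ be the set of real $n\times n$ matrices of rank $r$ with a compact SVD $M=U\Sigma V^\top$ in which every row of $U$ and $V$ has squared norm at most $\mu r/n$. We fix $c,\eps\in(0,1)$ and let $n\to\infty$. The parameters $r\ge1$ and $\mu$ may depend on $n$, subject to
\begin{equation}\label{eq:regime}
\mu\ge1+c,\qquad \mu r\le n^{1-c}.
\end{equation}
``With high probability'' means with probability $1-o(1)$. Put
\[
q=\frac1{\mu r},\qquad \nu=\frac1{-\ln(1-q)}\in[\mu r-1,\mu r],\qquad N_0=\nu n\ln\frac n\mu .
\]

A \emph{pattern} is a set $\Omega\subseteq[n]^2$ of observed positions, and $\Rt_\Omega$ sets all other entries to zero. A \emph{line} is a row or a column, and its \emph{load} is the number of observed positions in it. A \emph{design} is any distribution over patterns. It may depend on $n,r,\mu$ but not on $M$. It has size at most $N$, or load at most $\Delta$, if all its patterns do. A \emph{decoder} is any, possibly randomized, map from $(\Omega,\Rt_\Omega(M))$ to a matrix. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms.

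\subsection{Threshold for Convex Penalties}

Consider the program
\begin{equation}\label{eq:prog}
\min_X\ f(X)\quad\text{subject to}\quad \Rt_\Omega(X)=\Rt_\Omega(M).
\end{equation}
The penalty $f:\R^{n\times n}\to\R\cup\{+\infty\}$ is fixed before $\Omega$ is drawn, and may depend on $n,r,\mu$ and the design. We only require $f$ to be \emph{quasi-convex}: its value at a convex combination is at most the largest of its values at the points combined. A penalty or a design is \emph{symmetric} if it is invariant under all permutations of the rows and all permutations of the columns.

\begin{thm}\label{thm:convex} (\textbf{Lower Bound for Convex Penalties})
Let $f$ be quasi-convex and let the design have size at most $(1-\eps)N_0$. Assume that $f$ or the design is symmetric. Then there is an $M\in\M$ that, with high probability, is not the unique solution of (\ref{eq:prog}).
\end{thm}

\paragraph{Remark}
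The theorem covers all unitarily invariant norms, the max norm, symmetric local max norms, entrywise bounds, and their sums. It also covers the atomic norm of any symmetric set of incoherent rank-$r$ matrices, whether or not that norm can be computed. Since the CUR$+$ design is symmetric, on that design the theorem applies to every fixed convex penalty. For fixed $r$ and $\mu$, CUR$+$ succeeds with probability $0.99$ from $O(n)$ entries, while (\ref{eq:prog}) needs order $n\ln n$.

\medskip
The hard matrices come from the following family. Put
\[
K=\lceil\ln n\rceil,\qquad \beta=\frac K{K-2},\qquad \ell=\lceil\beta^2qn\rceil,\qquad m=\lfloor\ell/\ln^3n\rfloor .
\]
Consider matrices $\sum_{s=1}^ra_sb_s^\top$ in which the vectors $a_s$ have disjoint supports of size $\ell$, so do the vectors $b_s$, and all nonzero coordinates lie in $\{-1,1,\beta\}$. The supports fit because $r\ell=(1+o(1))n/\mu<n$. \emph{Block} $s$ is the submatrix on the supports of $a_s$ and $b_s$. A line of a block is \emph{marked} if its coordinate is $-1$ or $\beta$.

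Let $\F$ be the finite set of such matrices with at most $m$ marked lines in each block. A member is \emph{saturated} if each block has exactly $m$. The singular vectors are the normalized $a_s$ and $b_s$, and $\beta^2/\ell\le\mu r/n$, so $\F\subseteq\M$. All members have condition number at most $\beta^2=1+o(1)$.

Call $(M,\Omega)$ \emph{ambiguous} if some $X\ne M$ in the convex hull of $\F$ agrees with $M$ on $\Omega$. The first lemma creates ambiguity by exchanging many marked rows for a few marked columns. The second shows that small patterns leave room for this exchange.

\begin{lemma}\label{lem:exchange}
In one block of $M\in\F$, let $S$ be a nonempty set of marked rows and $T$ a set of unmarked columns, with $|S|\ge K|T|$. Suppose that every observed entry of the block in a row of $S$ lies in a column of $T$. Then $(M,\Omega)$ is ambiguous.
\end{lemma}

\begin{lemma}\label{lem:hall}
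Let $|\Omega|\le(1-\eps)N_0$, and obtain $M$ from a saturated $M_0\in\F$ by uniformly random permutations of the rows and columns. With high probability, uniformly in $\Omega$ and $M_0$, sets as in Lemma~\ref{lem:exchange} exist for $(M,\Omega)$ or for its transpose.
\end{lemma}

A few full columns can prevent every row of a block from going unobserved, which is why CUR$+$ escapes the argument of~\cite{CT10}. They cannot prevent many rows from depending on the same few columns, and this is all that Lemma~\ref{lem:exchange} needs.

By~\cite{Har26a,Yan26}, Theorem~\ref{thm:convex} has the right order throughout (\ref{eq:regime}). For fixed $r$ and $\mu$ it also has the right constant.

\begin{thm}\label{thm:trace} (\textbf{Optimality of the Trace Norm})
Let $r$ and $\mu$ be fixed. There is a design of size at most $(1+\eps)N_0$ such that each $M\in\M$ is, with high probability, the unique solution of (\ref{eq:prog}) with $f=\|\cdot\|_*$.
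\end{thm}

It is essential in Theorem~\ref{thm:convex} that the penalty is chosen before the pattern. A weighted trace norm~\cite{SS10,CBSW15} that is told which lines are full does match CUR$+$.

\begin{prop}\label{prop:weight}
Let $\Omega$ contain the full rows $I$ and the full columns $J$, and let the corresponding rows $U_I,V_J$ of $U,V$ have rank $r$. Let $w\ge2/\min\{\sigma_r(U_I),\sigma_r(V_J)\}$. Let $D_I$ be diagonal with entries $w$ on $I$ and $1$ elsewhere, and define $D_J$ likewise. Then $M$ is the unique solution of (\ref{eq:prog}) with $f(X)=\|D_IXD_J\|_*$.
\end{prop}

\subsection{Threshold for Bounded Loads}

We now allow any decoder but limit the load. Put
\[
N_\Delta=\nu n\,\min\Big\{\ln\frac n\mu,\ 2\ln\frac{rn}\Delta\Big\}.
\]

\begin{thm}\label{thm:load} (\textbf{Recovery with Bounded Load})
Assume $\Delta\le n$ and $rn/\Delta\to\infty$.
\begin{itemize}
\item[(i)] For every design of load at most $\Delta$ and size at most $(1-\eps)N_\Delta$, and every decoder, some $M\in\M$ is recovered with probability $o(1)$.
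\item[(ii)] If $\Delta\ge(1+\eps)N_0/n$, there are a design of load at most $\Delta$ and size at most $(1+\eps)N_\Delta$, and a decoder using only linear algebra, that recover each $M\in\M$ with high probability.
\end{itemize}
\end{thm}

\paragraph{Remark}
The condition in (ii) is essentially necessary: if $\Delta\le(1-\eps)N_0/n$, then $N_\Delta=N_0$ and (i) applies to every design of load at most $\Delta$. Three consequences show how far Theorem~1 of~\cite{XJZ14} can be improved.
\begin{itemize}
\item For $\Delta=n$ and $r\to\infty$, the optimal sample complexity is $(1+o(1))\mu nr\min\{2\ln r,\ln(n/\mu)\}$. The rows and columns in~\cite{XJZ14} cost $14\mu nr(t+\ln r)$. When $r^2\le n/\mu$, the constant $14$ can be lowered to $2$, and no design lowers it further.
\item For $2\le r=n^{o(1)}$, a successful design of size $O(\mu nr\ln r)$ must allow load $n/r^{O(1)}$. At fixed rank, this is a constant fraction of a line.
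\item For fixed $r,\mu$ and $\Delta=n^\alpha$ with $0<\alpha<1$, the threshold is $(1+o(1))\min\{1,2-2\alpha\}\,\nu n\ln n$. Long lines begin to help only at $\alpha=1/2$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

CUR$+$ replaces $\ln n$ by $\ln r$ through long observed lines and a decoder adapted to them. We have shown that the factor $\ln n$ returns if loads are at most $n^{1-\Omega(1)}$, or if the decoder minimizes a symmetric convex penalty. For growing $\mu r$, the convex threshold is determined here only up to a constant factor. We have also not treated $\mu=1+o(1)$. Finally, Theorem~\ref{thm:convex} does not cover lifted relaxations that multiply the data constraints by further variables, such as the one in~\cite{CD21}, and their sample complexity under the best design is a natural next question.

\appendix
\section{Appendix}

We list the known results that we use, and then prove Theorems~\ref{thm:convex}, \ref{thm:load} and~\ref{thm:trace} in that order. Throughout, $n$ is sufficiently large. By (\ref{eq:regime}),
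\[
qn\ge n^c,\qquad \ln(n/\mu)\ge c\ln n,\qquad c/2\le q\nu\le1 .
\]
Since $q\le1/(1+c)$, we also have
\begin{equation}\label{eq:perturb}
q'=(1+o(1))q\quad\Longrightarrow\quad -\ln(1-q')=(1+o(1))/\nu .
\end{equation}

\subsection{Supporting Theorems}

Besides the scalar Chernoff and Bernstein inequalities, we need four results.

\begin{thm}[Efron--Stein, {\cite[Theorem~3.1]{BLM13}}]\label{thm:es}
Let $\Phi$ be a bounded function of finitely many independent variables, and let $\Phi^{(v)}$ be its value after variable $v$ is resampled. Then $\Var\,\Phi\le\sum_v\E(\Phi-\Phi^{(v)})_+^2$.
\end{thm}

\begin{thm}[{\cite[Theorem~5.1]{Tro12}}, with \cite{GN10}]\label{thm:chernoff}
Let $X_1,\dots,X_k$ be random $d\times d$ matrices with $0\preceq X_i\preceq\Id$ and $\sum_i\E X_i=kx\,\Id$. Assume that they are independent, or drawn uniformly without replacement from a finite list. For $0\le y\le x$,
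\[
\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le ky\Big\}\le d\,e^{-k\,\KL(y\|x)},\qquad \KL(y\|x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}.
\]
For $y=x/2$ the bound is at most $d\,e^{-kx/8}$.
\end{thm}

\begin{thm}[{\cite[Corollary~3.12 and Remark~3.13]{BvH16}}]\label{thm:bvh}
Let $E\in\R^{n\times n}$ have independent centered entries with $|E_{ij}|\le b$, and let the variances in each line sum to at most $\sigma^2$. With probability at least $1-1/n$, we have $\|E\|\le C(\sigma+b\sqrt{\ln n})$, where $C$ is an absolute constant.
\end{thm}

\begin{thm}[{\cite[Lemma~3.1]{CR09}}]\label{thm:cert}
Suppose that no nonzero matrix of the form $UA^\top+BV^\top$ vanishes on $\Omega$. Suppose also that $UV^\top+Y$ is supported on $\Omega$ for some $Y$ with $YV=0$, $Y^\top U=0$ and $\|Y\|<1$. Then $M=U\Sigma V^\top$ is the unique solution of (\ref{eq:prog}) with $f=\|\cdot\|_*$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:convex}}

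Put $\theta=1/(K-1)$. The choice of $\beta$ gives
\begin{equation}\label{eq:ident}
-\theta+(1-\theta)\beta=1,\qquad -\theta+\frac{1-\theta}K\,\beta=0 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:exchange}}

Let the block be $ab^\top$. Partition $S$ into sets $S_1,\dots,S_K$, each of size at least $|T|$. Obtain $a^0$ from $a$ by setting the coordinates in $S$ to $1$, and $a^u$ by setting only those in $S_u$ to $1$. Obtain $b^-$ and $b^+$ from $b$ by setting the coordinates in $T$ to $-1$ and $\beta$, respectively. Each of the pairs $(a^0,b^-)$ and $(a^u,b^+)$ loses at least $|T|$ marks and gains exactly $|T|$. Substituting any of them for $(a,b)$ thus gives a member of $\F$.

Let $w=a-a^0$, a nonzero vector supported on $S$. We have $\frac1K\sum_{u=1}^Ka^u=a-w/K$, and (\ref{eq:ident}) gives $\theta b^-+(1-\theta)b^+=b$. Hence
\[
\theta\,a^0(b^-)^\top+\frac{1-\theta}K\sum_{u=1}^Ka^u(b^+)^\top=ab^\top-wz^\top,\qquad z=\theta b^-+\frac{1-\theta}K\,b^+ .
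\]
So $X=M-wz^\top$ is in the convex hull of $\F$. By the second identity in (\ref{eq:ident}), $z$ vanishes on $T$, and therefore $X$ agrees with $M$ on $\Omega$. On the other columns of the block, $z$ is a positive multiple of $b$. Such columns exist because $|T|\le m<\ell$, so $X\ne M$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hall}}

After transposing if necessary, there is a set $\C$ of at least $r/2$ blocks of $M_0$ that each have at least $m/2$ marked rows. We use the elements of $\C$ as colors, and first work with an independent coloring.

\paragraph{Step 1: the deficiency.}
Give each line at most one color, independently. A row receives each color with probability $m/(4n)$, and a column receives each color with probability $q'=(1+1/K)\ell/n=(1+o(1))q$. This is possible because $rq'<1$. For a set $S$ of colored rows, let $\Gamma(S)$ be the set of columns $j$ such that $(i,j)\in\Omega$ for some $i\in S$ with the same color as $j$.

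Let $R$ be the set of rows of load at most $D=(1-\eps/2)\nu\ln(n/\mu)$. The bound on $|\Omega|$ gives $|R|\ge\eps n/2$. By (\ref{eq:perturb}),
\[
(1-q')^D\ge(n/\mu)^{-1+\eps/3},\qquad q'D\le\ln n .
\]
For $t>0$ define
\[
\Phi_t=\max\{|S|-t|\Gamma(S)| : S\subseteq R\text{ is a set of colored rows}\}\in[0,n].
\]
Taking for $S$ all colored rows $i\in R$ with $\Gamma(\{i\})=\emptyset$, and using $rm\ge n/(2\mu\ln^3n)$, we get for every $t$
\begin{equation}\label{eq:mean}
\E\Phi_t\ge\frac{\eps n}2\cdot\frac r2\cdot\frac m{4n}\cdot\Big(\frac n\mu\Big)^{-1+\eps/3}\ge n^\kappa,\qquad \kappa=\frac{c\eps}4 .
\end{equation}

\paragraph{Step 2: concentration.}
The number of rows just counted need not be concentrated, since one column may affect all of them. We show that $\Phi_t$ is concentrated for a suitable $t$.

Fix the coloring and a maximizer $S$. Resampling a row lowers $\Phi_t$ by at most $1$, and only if the row is in $S$. Now resample column $j$, and let $d_j$ be the number of rows $i\in S$ with $(i,j)\in\Omega$ that have the new color of $j$. Keeping $S$ loses at most $t$, while deleting these rows from $S$ loses at most $d_j$. The squared decrease is thus at most $t\,d_j$. Averaging over the new colors gives $\sum_j\E d_j\le q'D|S|\le|S|\ln n$. Since $\Phi_t\ge0$, we have $t|\Gamma(S)|\le|S|$, and hence $|S|\le2\Phi_{t/2}$. Theorem~\ref{thm:es} yields
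\[
\Var\,\Phi_t\le2(1+t\ln n)\,\E\Phi_{t/2}.
\]

All the means lie in $[1,n]$. Therefore some $t=2^jK$ with $1\le j\le\lceil2/\kappa\rceil$ satisfies $\E\Phi_{t/2}\le n^{\kappa/2}\E\Phi_t$. For this $t=O(\ln n)$, Chebyshev's inequality and (\ref{eq:mean}) give
\[
\Pr\{\Phi_t=0\}\le2(1+t\ln n)\,n^{-\kappa/2}=o(1).
\]
Both $|S|$ and $|\Gamma(S)|$ are additive over colors. With high probability there is thus a set $S\subseteq R$ of a single color $s$ with $|S|>2K|\Gamma(S)|$. For a colored row $i\in R$, the number $|\Gamma(\{i\})|$ is binomial with mean at most $\ln n$. So with high probability $|\Gamma(\{i\})|\le\ln^2n$ for all such rows.

\paragraph{Step 3: from colors to permutations.}
Since $m$ and $\ell/K^2$ are at least $n^{c/2}$, with high probability every color has at most $m/2$ rows and at least $\ell$ columns. On this event, choose the two permutations uniformly among those for which, for each $s'\in\C$,
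\begin{itemize}
\item every row of color $s'$ is a marked row of block $s'$ of $M$, and
\item every column of block $s'$ of $M$ has color $s'$.
\end{itemize}
Otherwise choose them uniformly. The procedure commutes with relabeling rows and columns, so the resulting pair of permutations is uniform.

Condition on a coloring with all the above properties, and fix $S$ and $s$. A column of color $s$ becomes a marked column of block $s$ with probability at most $m/\ell\le\ln^{-3}n$. Delete from $S$ each row $i$ for which $\Gamma(\{i\})$ contains such a column. The expected fraction deleted is at most $1/\ln n$. With probability at least $1-2/\ln n$, the remaining set $S'$ has $|S'|\ge|S|/2$. Let $T$ be the set of columns of block $s$ in $\Gamma(S')$. These columns are unmarked, they contain all observed entries of the block in the rows $S'$, and $|S'|>K|\Gamma(S)|\ge K|T|$. \qed

\subsubsection{Completing the proof}

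By the first identity in (\ref{eq:ident}), an unsaturated member of $\F$ is a convex combination of two members with one more mark. By quasi-convexity, $f$ attains its maximum over $\F$ at a saturated $M_0$, and this is also its maximum over the convex hull. Consequently, if $M\in\F$ is a maximizer and $(M,\Omega)$ is ambiguous, there is a feasible $X\ne M$ with $f(X)\le f(M)$.

Let $\pi$ be a uniform pair of permutations, independent of $\Omega$. Since $\F$ is closed under transposition, Lemmas~\ref{lem:exchange} and~\ref{lem:hall} show that $(\pi M_0,\Omega)$ is ambiguous with high probability. If $f$ is symmetric, then every $\pi M_0$ is a maximizer, and by averaging some fixed $\pi$ gives the required matrix. If the design is symmetric, then $(M_0,\pi^{-1}\Omega)$ is ambiguous with high probability and $\pi^{-1}\Omega$ has the law of $\Omega$, so $M_0$ is the required matrix. \qed

\subsection{Proof of Theorem~\ref{thm:load}}

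\subsubsection{The lower bound}

Write $N_\Delta=\nu nL$, and fix a pattern of load at most $\Delta$ and size at most $(1-\eps)\nu nL$. Call a line \emph{heavy} if its load exceeds $\Delta_0=\nu\ln^2n$, and \emph{light} otherwise. At most $2n/\ln n$ lines are heavy. For a light line $v$, let $h_v$ and $l_v$ count its observed entries on heavy and on light crossing lines. Then $\sum_v(2h_v+l_v)\le2|\Omega|$.

Put $D=(1-\eps/2)\nu L$. At most $(2-\eps)n$ light lines have $2h_v+l_v>D$, so at least $\eps n/2$ light lines have $2h_v+l_v\le D$. Call these lines \emph{cheap}. At least $\eps n/4$ of them are rows, or at least $\eps n/4$ are columns.

Color all lines independently, using each of $r$ colors with probability $q'=(1+1/\ln n)q$ and no color otherwise. Draw independent uniform signs $\xi_i,\zeta_j$. Set $M_{ij}=\xi_i\zeta_j$ if row $i$ and column $j$ have the same color, and $M_{ij}=0$ otherwise. With high probability each color has at least $qn$ rows and $qn$ columns, and then $M\in\M$. The law of $M$ does not depend on the pattern and is invariant under transposition. We may therefore assume that the set $R$ of cheap rows has $|R|\ge\eps n/4$.

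Put $\lambda=-\ln(1-q')$, so that $\lambda D\le(1-\eps/3)L$ by (\ref{eq:perturb}). Call $i\in R$ \emph{hidden} if it has a color and none of its observed columns has that color. This has probability
\[
p_i=rq'e^{-\lambda(h_i+l_i)}\ge\mu^{-1}e^{-\lambda D}.
\]
Suppose that two rows $i\ne i'$ of $R$ share $x$ heavy and $y$ light observed columns. Separating equal from unequal row colors, and using $1-2q'\le(1-q')^2$ for the latter, gives
\[
\frac{\Pr\{i,i'\text{ hidden}\}}{p_ip_{i'}}-1\le\frac{e^{\lambda(x+y)}-1}r .
\]
By convexity of the exponential, with $0/0=0$,
\[
e^{\lambda(x+y)}-1=(e^{\lambda x}-1)+e^{\lambda x}(e^{\lambda y}-1)\le\frac x{h_i}e^{\lambda h_i}+\frac y{l_i}e^{\lambda(h_i+l_i)} .
\]
For fixed $i$, the sums of $x$ and $y$ over $i'$ are at most $h_i\Delta$ and $l_i\Delta_0$. Also $h_i\le D/2$, $h_i+l_i\le D$ and $\Delta_0/r\le\mu\ln^2n$. Thus $Z=\sum_{i\in R}\mathbf 1\{i\text{ hidden}\}/p_i$ has mean $|R|$ and
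\[
\frac{\Var\,Z}{|R|^2}\le\frac1{|R|}\Big(\mu e^{\lambda D}+\frac{\Delta_0}re^{\lambda D}+\frac\Delta re^{\lambda D/2}\Big)
\le\frac4\eps\Big(2\Big(\frac n\mu\Big)^{-\eps/3}\ln^2n+\Big(\frac{rn}\Delta\Big)^{-\eps/3}\Big)=o(1).
\]
With high probability $Z\ge|R|/2$, and then the number $H$ of hidden rows is at least $Z\min_ip_i\ge\frac\eps8(n/\mu)^{\eps/3}$.

Condition on such a coloring with $M\in\M$, and on all signs except those of the hidden rows. The $2^H$ remaining choices give distinct, equally likely matrices with identical observations. Any decoder therefore succeeds with probability $o(1)$, uniformly in the pattern. Averaging over the design gives a fixed $M\in\M$ as in (i). \qed

\subsubsection{The upper bound}

\begin{lemma}\label{lem:span}
There is $\gamma=\gamma(\eps)>0$ such that, for $M\in\M$ and a uniformly random set $I$ of $k$ rows, $U_I^\top U_I\succeq(\gamma k/n)\Id$ except with probability $r\,e^{-(1-\eps/6)k/\nu}$. The same holds for $V$.
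\end{lemma}

\begin{proof}
Let $u_i^\top$ be the rows of $U$. Apply Theorem~\ref{thm:chernoff} to the matrices $qn\,u_iu_i^\top$, with $x=q$ and $y=\gamma q$. Using $(1-y)\ln(1-y)\ge-y$ and $q\le1/\nu$, we get
\[
\KL(\gamma q\|q)\ge\frac{1-\gamma(2+\ln(1/\gamma))}\nu .
\]
It remains to take $\gamma$ small.
\end{proof}

\paragraph{The block design.}
We use this design when $N_\Delta=N_0$. Put
\[
k=\lceil(1+\eps/2)\nu\ln(n/\mu)\rceil,\qquad g=\lfloor n/k\rfloor,\qquad \rho=(\ln n)^{-1/8}.
\]
Then $g\to\infty$ and $qk\ge(c^2/2)\ln n$. Randomly partition the rows into $I_1,\dots,I_g$ and the columns into $J_1,\dots,J_g$, as evenly as possible. Each part has between $k$ and $(1+o(1))k$ elements. Write $U_s,V_s$ for $U_{I_s},V_{J_s}$, and $M_{st}$ for the submatrix on $I_s\times J_t$.

Fix a graph $G$ on $[g]$, with degrees at most an absolute constant $d_0$, in which every set $A$ of at most $g/2$ vertices has at least $|A|$ edges leaving it. A random regular graph of large constant even degree has this property with high probability~\cite{Bol88}. Orient the edges arbitrarily. Observe every diagonal block $I_s\times J_s$. For each arc $(s,t)$, also observe a set $\Omega_{st}$ that contains each position of $I_s\times J_t$ independently with probability $\rho$.

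With high probability the following hold, where $\widehat U_s,\widehat V_t$ are orthonormal bases for the column spaces of $U_s,V_t$.
\begin{itemize}
\item[(a)] $\sigma_r^2(U_s)\ge\gamma k/n$ and $\sigma_r^2(V_s)\ge\gamma k/n$ for all $s$.
\item[(b)] $\|\Rt_{\Omega_{st}}(\widehat U_sZ\widehat V_t^\top)\|_F^2\ge\frac\rho2\|Z\|_F^2$ for all arcs $(s,t)$ and all $Z\in\R^{r\times r}$.
\item[(c)] Every line has load at most $(1+3\eps/4)N_0/n$.
\end{itemize}
For (a), note that $(1-\eps/6)(1+\eps/2)\ge1+\eps/4$ and $gr\le n/\mu$. By Lemma~\ref{lem:span}, the failure probability is at most $2gr(n/\mu)^{-1-\eps/4}=o(1)$.

Property (b) is the strong convexity estimate of~\cite{XJZ14}, applied to one block. Given (a), the rows of $\widehat U_s$ and $\widehat V_t$ have squared norm at most $1/(\gamma qk)$. The quadratic form in (b) is a sum of independent rank-one forms, each of norm at most $(\gamma qk)^{-2}$, and has mean $\rho\,\Id$. By Theorem~\ref{thm:chernoff}, an arc fails with probability at most $r^2\exp(-\rho(\gamma qk)^2/8)=n^{-\omega(1)}$.

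For (c), the load of a line outside its diagonal block is binomial with mean at most $2d_0\rho k$. It exceeds $\eps k/8$ with probability at most $(16ed_0\rho/\eps)^{\eps k/8}=n^{-\omega(1)}$. If (c) fails we observe nothing, so the bounds on size and load always hold.

To decode, note that by (a) each $M_{ss}$ has rank $r$ and reveals the column spaces of $U_s$ and $V_s$. By (b), the CUR$+$ regression
\[
\min_Z\|\Rt_{\Omega_{st}}(M_{st}-\widehat U_sZ\widehat V_t^\top)\|_F
\]
has a unique solution, which gives $M_{st}$ for each arc. We then glue the blocks together, much as in~\cite{BY14}. Any rank factorization $M_{11}=P_1Q_1^\top$ extends to a rank factorization $M=PQ^\top$, and by (a) all parts $P_s,Q_t$ have full column rank. A known block $M_{st}=P_sQ_t^\top$ thus determines either factor from the other. Since $G$ is connected, we obtain all of $P$ and $Q$.

\paragraph{The chain of crosses.}
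Now suppose $N_\Delta<N_0$, that is, $\Delta>\mu r\sqrt{n/\mu}$. Put
\[
k=\lceil(1+\eps/2)\nu\ln(rn/\Delta)\rceil,\qquad g=\lceil2n/\Delta\rceil\le3n/\Delta .
\]
Then $k\to\infty$ and $k=o(\Delta)$. Randomly partition the rows and columns into $g$ parts as before, and choose random $k$-subsets $I_s'\subseteq I_s$ and $J_s'\subseteq J_s$. Observe $I_s'\times J_s$ and $I_s\times J_s'$ for all $s$, and $I_s'\times J_{s+1}'$ for $s<g$. The load is at most $\Delta/2+1+k\le\Delta$. The size is at most $2nk+gk^2=(2+o(1))nk\le(1+\eps)N_\Delta$.

By Lemma~\ref{lem:span}, all $U_{I_s'}$ and $V_{J_s'}$ have rank $r$, except with probability $2gr(rn/\Delta)^{-1-\eps/4}\le6(rn/\Delta)^{-\eps/4}=o(1)$. Gluing along the blocks $I_s'\times J_s'$ and $I_s'\times J_{s+1}'$ gives $P$ on every $I_s'$ and $Q$ on every $J_s'$. The blocks $I_s\times J_s'$ and $I_s'\times J_s$ then give the remaining rows of $P$ and $Q$. \qed

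\subsection{Proof of Theorem~\ref{thm:trace}}

Implicit constants may now depend on $r,\mu,\eps$. Draw the block design and condition on (a)--(c). Here $k=\Theta(\ln n)$. By (a) and incoherence, all singular values of $U_s$ and $V_s$ are $\Theta(g^{-1/2})$. For an $n\times n$ matrix $E$, let $(EV)_s$ denote the rows $I_s$ of $EV$, and $(E^\top U)_s$ the rows $J_s$ of $E^\top U$. The next lemma turns an approximate certificate into an exact one.

\begin{lemma}\label{lem:correct}
Suppose that $\|(EV)_s\|\le\delta g^{-1/2}$ and $\|(E^\top U)_s\|\le\delta g^{-1/2}$ for all $s$. Then there is a matrix $W$, supported on the block design, with $WV=EV$, $W^\top U=E^\top U$ and $\|W\|=O(\delta/\sqrt\rho)$.
\end{lemma}

\begin{proof}
The $r\times r$ matrices $F_s=U_s^\top(EV)_s-(E^\top U)_s^\top V_s$ have norm $O(\delta/g)$, and their sum is $U^\top EV-U^\top EV=0$. For any vertex set $A$, each entry of $\sum_{s\in A}F_s$ is therefore $O(\delta/g)\min\{|A|,g-|A|\}$ in absolute value. Apply the max-flow min-cut theorem to each entry. By the expansion of $G$, there are matrices $F_{st}$ of norm $O(\delta/g)$, one for each arc, with
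\[
\sum_tF_{st}-\sum_tF_{ts}=F_s\quad\text{for all }s .
\]

By (b), the map $L\mapsto\widehat U_s^\top L\widehat V_t$ on matrices supported on $\Omega_{st}$ has a right inverse of norm at most $\sqrt{2/\rho}$ between Frobenius norms. Hence there is $L_{st}$, supported on $\Omega_{st}$, with $U_s^\top L_{st}V_t=F_{st}$ and $\|L_{st}\|_F=O(\delta/\sqrt\rho)$. Assemble these blocks into an $n\times n$ matrix $L$. Since $G$ has bounded degree, $\|L\|=O(\delta/\sqrt\rho)$, and the residuals
\[
A_s=((E-L)V)_s,\qquad B_s=((E-L)^\top U)_s
\]
have norm $O(\delta/\sqrt{\rho g})$. The flow equation says that $U_s^\top A_s=B_s^\top V_s$. It follows that
\[
W_s=A_sV_s^\dagger+(U_s^\dagger)^\top B_s^\top(\Id-V_sV_s^\dagger)
\]
satisfies $W_sV_s=A_s$ and $W_s^\top U_s=B_s$, where $\dagger$ denotes the pseudoinverse. Moreover $\|W_s\|=O(\delta/\sqrt\rho)$. Let $W$ be $L$ plus the matrix with diagonal blocks $W_s$.
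\end{proof}

Add to the design a set $\Omega_0$ that contains each position independently with probability $p=(\ln n)^{3/4}/n$. With high probability $|\Omega_0|\le\eps N_0/4$, and otherwise we discard it. Put
\[
E=UV^\top-p^{-1}\Rt_{\Omega_0}(UV^\top).
\]
The entries of $UV^\top$ are $O(1/n)$. So the entries of $E$ are independent and centered, with size $O(\ln^{-3/4}n)$ and variance $O(n^{-1}\ln^{-3/4}n)$. By Theorem~\ref{thm:bvh}, $\|E\|=O(\ln^{-1/4}n)$ with high probability.

For unit vectors $x,y$, the number $x^\top(EV)_sy$ is a sum of independent centered terms of size $O(n^{-1/2}\ln^{-3/4}n)$, with total variance $O(n^{-1}\ln^{-3/4}n)$. By Bernstein's inequality, its absolute value exceeds $\rho g^{-1/2}=\Theta(n^{-1/2}\ln^{3/8}n)$ with probability at most $\exp(-c'\ln^{9/8}n)$, for some constant $c'>0$. Take $1/4$-nets of the two spheres, with at most $9^{|I_s|+r}=n^{O(1)}$ pairs. A union bound shows that, with high probability, $\|(EV)_s\|\le2\rho g^{-1/2}$ for all $s$. The same holds for $E^\top U$.

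Lemma~\ref{lem:correct} with $\delta=2\rho$ gives $W$ with $\|W\|=O(\sqrt\rho)$. The matrix $Y=W-E$ satisfies $YV=0$, $Y^\top U=0$ and $\|Y\|=o(1)$. Also $UV^\top+Y=p^{-1}\Rt_{\Omega_0}(UV^\top)+W$ is supported on the observed positions.

Finally, suppose that $H=UA^\top+BV^\top$ vanishes on the observed positions. Apply Lemma~\ref{lem:correct} with $E=H$ and a large enough $\delta$ to obtain $W'$. Then $\|H\|_F^2=\langle W',H\rangle=0$. Theorem~\ref{thm:cert} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:weight}}

Let $\widetilde U,\widetilde V$ be the singular frames of $\widetilde M=D_IMD_J$. A vector $D_IUx$ has norm at least $2\|x\|$, while its part outside $I$ has norm at most $\|x\|$. So the rows of $\widetilde U$ outside $I$ form a matrix of norm at most $1/2$, and likewise for $\widetilde V$ and $J$.

If $M+H$ is feasible, then $H$ is supported on $I^c\times J^c$, and $D_IHD_J=H$. The subgradient inequality for the trace norm gives
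\[
\|\widetilde M+H\|_*-\|\widetilde M\|_*\ge\langle\widetilde U\widetilde V^\top,H\rangle+\|(\Id-\widetilde U\widetilde U^\top)H(\Id-\widetilde V\widetilde V^\top)\|_* .
\]
The first term is at least $-\frac14\|H\|_*$. The two projections keep at least a fraction $\sqrt3/2$ of the norm of any vector supported on $I^c$ and $J^c$, respectively. The second term is therefore at least $\frac34\|H\|_*$, and the difference is positive unless $H=0$. \qed

\begin{thebibliography}{OJFEH15}\small
\bibitem[BJ14]{BJ14} S. Bhojanapalli and P. Jain. Universal matrix completion. \emph{ICML}, 2014.
\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bol88]{Bol88} B. Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 1988.
\bibitem[BvH16]{BvH16} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
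\bibitem[BY14]{BY14} W. Bishop and B. Yu. Deterministic symmetric positive semidefinite matrix completion. \emph{NIPS}, 2014.
\bibitem[CBSW15]{CBSW15} Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. \emph{JMLR}, 2015.
\bibitem[CCZ16]{CCZ16} T. Cai, T. T. Cai and A. Zhang. Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.}, 2016.
\bibitem[CD13]{CD13} J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem[CD21]{CD21} A. Cosse and L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. \emph{Found. Comput. Math.}, 2021.
\bibitem[CHLN23]{CHLN23} H. Cai, L. Huang, P. Li and D. Needell. Matrix completion with cross-concentrated sampling: bridging uniform sampling and CUR sampling. \emph{IEEE TPAMI}, 2023.
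\bibitem[CR09]{CR09} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem[CRPW12]{CRPW12} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
\bibitem[CT10]{CT10} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem[FSS12]{FSS12} R. Foygel, N. Srebro and R. Salakhutdinov. Matrix reconstruction with the local max norm. \emph{NIPS}, 2012.
\bibitem[GN10]{GN10} D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
\bibitem[Har26a]{Har26a} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem[Har26b]{Har26b} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.
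\bibitem[HH20]{HH20} K. Hamm and L. Huang. Stability of sampling for CUR decompositions. arXiv:2001.02774, 2020.
\bibitem[KS14]{KS14} A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
\bibitem[OJFEH15]{OJFEH15} S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem[SS10]{SS10} R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. \emph{NIPS}, 2010.
\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[XJZ14]{XJZ14} M. Xu, R. Jin and Z.-H. Zhou. CUR algorithm for partially observed matrices. arXiv:1411.0860, 2014.
\bibitem[Yan+26]{Yan26} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
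\end{thebibliography}

\end{document}
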